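# Detection Limits of Variational Bayes Model Selection and Averaging in Probit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zens and Steel (2025) select and average latent regression models with a mean-field approximation to the marginal likelihood, and propose mixtures of $g$-priors and growing dimensions as extensions. We show how far these extensions can go for probit regression. Take any design with $d\gg\log n$ covariates and a signal whose noncentrality is at most $d/40$. With probability tending to one, the variational Bayes factor against the null model is at most one for all $g$ simultaneously. In Gaussian designs with $d/n$ bounded away from one, the exact Bayes factor under a hyper-$g$ prior diverges once the signal has larger order than $\sqrt{d\log n}$. No data set makes the variational criterion prefer a model with at least $2n/\pi$ covariates to the null model. For Gaussian designs, the ratio $d/n$ above which it misses signals of every strength is exactly $4/(\pi^2-2\pi+4)$. We also treat averaging over all $2^p$ models, under isotropic local alternatives with $n\to\infty$ before $p\to\infty$. With the best prior, the required signal has order $p$ if the latent outcomes are frozen at the null model, at least $p/\log p$ if they are refitted (sharp for orthogonal designs), and $\sqrt p$ for exact Bayes. A collapsed bound that uses only null-model latent moments attains both rates stated for exact Bayes.

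## 1 Introduction

Probit regression describes a binary response through the sign of a latent Gaussian outcome (Albert and Chib, 1993),

$$y_i=\mathbb 1(z_i>0),\qquad z_i=\alpha+x_i^\top\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1).\tag{1}$$

Its marginal likelihood is hard to evaluate, so comparing many sets of covariates is expensive. Zens and Steel (2025) address this with a variational Bayes criterion (VBC) built from a mean-field approximation $q(z)q(\alpha,\beta)$. Full variational Bayes (VB) refits $q(z)$ in every model. Approximate variational Bayes (AVB) freezes $q(z)$ at its value under the null model. For a fixed number of covariates and the $g$-prior with $g=n$, they show that VB is model selection consistent and give a local argument for AVB.

Their discussion proposes two extensions: a prior on $g$, and a number of covariates comparable to $n$. The two are related. The choice $g=n$ charges about $(d/2)\log n$ for $d$ covariates. To recognize the joint effect of many weak covariates, the exact Bayes factor needs prior mass on small $g$. It is natural to hope that the variational approximation benefits in the same way.

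In this article we show that it does not, whichever prior on $g$ is used. First, we give two finite-sample bounds for VB that hold for every design. One limits the size of a model that can be preferred to the null model. The other shows that, for $d\gg\log n$, the noncentrality must be of order at least $d$. Second, we derive a lower bound on the exact Bayes factor that is as cheap per model as AVB, up to a constant factor. For Gaussian designs with $\log n\ll d$ and $d/n$ bounded away from one, it needs only a signal of larger order than $\sqrt{d\log n}$. Finally, we show that averaging over all subsets helps VB by at most a logarithmic factor, and does not help AVB. This last result concerns isotropic local alternatives, with the large-sample limit taken first.

Sec. 2 defines the criteria and reviews earlier work. Sec. 3 gives the bounds for arbitrary designs, and Sec. 4 introduces the collapsed bound. Gaussian designs are treated in Sec. 5 and model averaging in Sec. 6. Sec. 7 concludes. All proofs are in the supplementary material.

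## 2 Variational Bayes Factors

### 2.1 Model and Prior Setup

Consider a model with $d\ge1$ centered, linearly independent covariates. Let the columns of $U$ be an orthonormal basis of their span. Put $P=UU^\top$, and let $h=(P_{11},\dots,P_{nn})^\top$ be the vector of leverages, with mean $\bar h=d/n$. With $\iota$ a vector of ones, the linear predictor is $\eta=\alpha\iota+U\theta$. The prior of Zens and Steel is

$$p(\alpha)\propto1,\qquad \theta\mid g\sim\mathcal N(0,gI_d).$$

All Bayes factors compare a model with the intercept-only model. They are defined when $y$ is not constant. We write

$$\delta=\frac g{1+g},\qquad s_i=2y_i-1,\qquad \ell(\eta)=\sum_i\log\Phi(s_i\eta_i),\qquad R^2=\frac{\|Py\|^2}{n\bar y(1-\bar y)}.$$

The null fit is $\hat\alpha=\Phi^{-1}(\bar y)$, with log likelihood $\ell_0$. Let $\lambda=\phi/\Phi$. The Fisher information in one binary observation with predictor $a$ is $c(a)=\lambda(a)\lambda(-a)\le2/\pi$. Define

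$$V(g)=\max_{\alpha,\theta}\Big\{\ell(\alpha\iota+U\theta)-\frac{\|\theta\|^2}{2g}\Big\}-\ell_0,\qquad V(0)=0 .$$

For probit regression, the logarithm of the VBC approximation equals the evidence lower bound (ELBO), by Proposition 4 of Zens and Steel (2025). The resulting Bayes factors, derived in Sec. S1, are

$$\log B^{\rm VB}(g)=V(g)-\frac d2\log(1+g),\tag{2}$$

$$\log B^{\rm AVB}(g)=\frac\delta2\,c(\hat\alpha)\,nR^2-\frac d2\log(1+g).\tag{3}$$

They satisfy $B^{\rm AVB}(g)\le B^{\rm VB}(g)$. The exact Bayes factor is denoted by $B^{\rm EX}(g)$. For a prior $\mu$ on $g$, we write $B(\mu)=\int B(g)\,\mu(dg)$.

We say that **VB misses the model** if $B^{\rm VB}(g)\le1$ for all $g\ge0$. The posterior odds of the model then do not exceed its prior odds under any $\mu$, even one chosen after seeing the data, and $g=0$ is an empirical Bayes estimate. The same bound on the odds holds for AVB, and for the ELBO in which $g$ is a further variational coordinate (Sec. S1).

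### 2.2 Related Literature

The mean-field approximation to (1) is studied by Consonni and Marin (2007). Armagan and Zaretzki (2011) observe that its mean is the posterior mode, which underlies (2). In fixed dimension, Zhang and Yang (2024) show that the gap between the log marginal likelihood and the ELBO converges to a constant, so it does not affect consistency. Our results describe what this gap does when it accumulates over many coefficients.

Fasano et al. (2022) prove that mean-field VB shrinks probit coefficients too much when the dimension diverges with $n$ fixed, and propose a partially factorized family. Fasano and Rebaudo (2026) develop mean-field variable selection for sparse probit models. Bias in hyperparameters estimated from an ELBO is discussed by Turner and Sahani (2011) and Harvey et al. (2026). Nakajima and Sugiyama (2011) find a related thresholding effect in matrix factorization. We are not aware of earlier detection limits for variational probit Bayes factors that hold for every prior on $g$.

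For exact Bayes factors in linear models, mixtures of $g$-priors are studied by Liang et al. (2008), and growing dimensions by Berger et al. (2003) and Moreno et al. (2010). The rate $\sqrt d$ for detecting dense signals is classical (Ingster et al., 2010), as is the use of a prior with small variance to test for them (Goeman et al., 2006). One of our lemmas adapts an argument of Kakade and Ng (2005).

## 3 Limits for Arbitrary Designs

Our first result bounds the fully iterated VB fit on both sides, using only quantities that AVB computes.

**Proposition 1 (A global bound and a maximal model size).** *For every design, every nonconstant $y$ and every $g>0$,*

$$\frac\delta2\,c(\hat\alpha)\,nR^2\ \le\ V(g)\ \le\ \frac n4\log\Big(1+\frac{4gR^2}{\pi}\Big).\tag{4}$$

*Consequently, VB misses the model if $d\ge n\max\{1/2,\,2R^2/\pi\}$, and in particular if $d\ge2n/\pi$. Conversely, if $\bar y=1/2$ and $d<2nR^2/\pi$, then $B^{\rm AVB}(g)>1$ for all sufficiently small $g>0$.*

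*Proof.* See Sec. S2.1.

For balanced outcomes and $d\ge n/2$, this characterizes exactly when VB misses the model. Taking $R^2=1$ shows that the constant $2/\pi$ cannot be lowered.

For smaller models, the obstruction can be seen near $g=0$, where

$$\log B^{\rm VB}(g)=\frac g2\{c(\hat\alpha)\,nR^2-d\}+o(g).$$

Under the null model, $nR^2$ is typically close to $d$. The criterion compares it with $d/c(\hat\alpha)\ge\pi d/2$ instead. To obtain a lower bound, one must also exclude help from larger values of $g$, where the likelihood need not be close to quadratic. The next result does so without conditions on the design.

**Proposition 2 (The noncentrality must be of order $d$).** *Let the $y_i$ be independent with arbitrary success probabilities $\omega_i$, whose mean $\bar\omega$ lies in $(0,1)$. Define the noncentrality*

$$\Lambda=\frac{\sum_i(\omega_i-\bar\omega)^2}{\bar\omega(1-\bar\omega)}.$$

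*There is an absolute constant $C$ such that, for every design,*

$$\Pr\Big\{y\text{ is not constant and }\sup_gB^{\rm VB}(g)>1\Big\}\le Cn^3\exp\Big(\frac\Lambda2-\frac d{70}\Big).$$

*In particular, this probability tends to zero if $d/\log n\to\infty$ and $\Lambda\le d/40$.*

*Proof.* See Sec. S2.2.

## 4 A Collapsed Bound with Frozen Latent Outcomes

To show that these limits come from the approximation, we need a lower bound on the exact Bayes factor. We integrate out $(\alpha,\theta)$, freeze $z$ at its exact null posterior, and optimize a common scale for $z$. Integrating out the coefficients follows Fasano et al. (2022), and rescaling follows the parameter expansion of Liu and Wu (1999).

Let $\mathbb E_\circ$ denote expectation under the null posterior of $(\alpha,z)$ given $y$. Define

$$T=\frac1n\mathbb E_\circ\|Pz\|^2,\qquad B^{\rm C}(g)=(1+g)^{-d/2}(1-\delta T)^{-n/2}.$$

Three constants are shared by all models:

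$$A=\bar y(1-\bar y)\,\mathbb E_\circ\{\lambda(\alpha)+\lambda(-\alpha)\}^2,\qquad v_1=1+\mathbb E_\circ\lambda'(\alpha),\qquad v_0=1+\mathbb E_\circ\lambda'(-\alpha).$$

**Proposition 3 (Collapsed lower bound).** *For every design, every nonconstant $y$ and every $g>0$,*

$$\log B^{\rm EX}(g)\ \ge\ \log B^{\rm C}(g)\ \ge\ \frac\delta2\,(nT-d-gd).\tag{5}$$

*Moreover, $(2/\pi)\bar y(1-\bar y)\le A\le1$, and*

$$nT=A\,nR^2+v_1\sum_{y_i=1}h_i+v_0\sum_{y_i=0}h_i,\tag{6}$$

$$\big|nT-d-A(nR^2-d)\big|\le1+\big|(h-\bar h\iota)^\top y\big|.\tag{7}$$

*Proof.* See Sec. S2.3.

By (7), the collapsed bound compares $nR^2$ with $d$, apart from a leverage term. For a model with design $X_k$,

$$\sum_{y_i=1}h_i=\operatorname{tr}\{(X_k^\top X_k)^{-1}X_k^\top\operatorname{diag}(y)X_k\}.$$

Thus $B^{\rm C}$ needs one more precomputed cross-product matrix than AVB, and three one-dimensional posterior expectations. Its cost per model does not depend on $n$.

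## 5 Illustration: Gaussian Designs

Let the $x_i$ be independent $\mathcal N_d(0,\Sigma)$ vectors with $\Sigma$ positive definite. Generate $y$ from (1) with a fixed intercept $\alpha_*$ and any sequence of coefficient vectors. The covariates are centered before fitting. Put

$$b^2=\beta^\top\Sigma\beta,\qquad N=n\min(b^2,1),\qquad \rho^2=\frac{b^2}{1+b^2}\,c\Big(\frac{\alpha_*}{\sqrt{1+b^2}}\Big).$$

Here $N$ measures the total signal, and $\rho$ is the correlation between $y_i$ and $x_i^\top\beta$. Let $\mu$ be a fixed prior on $g$ with a density that is bounded away from zero on $(0,1]$, such as a hyper-$g$ prior.

**Proposition 4 (Thresholds for Gaussian designs).** *Assume $d/\log n\to\infty$ and $d/n\to\kappa\in[0,1)$. All limits of Bayes factors are in probability.*

*(i) There are $C_1,C_2>0$, depending only on $\alpha_*$, with the following property. If $N\le C_1d$, VB misses the true model with probability tending to one. If $N\ge C_2d$, then $B^{\rm AVB}(\mu)\to\infty$.*

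*(ii) If $N/\sqrt{d\log n}\to\infty$, then $B^{\rm EX}(\mu)\ge B^{\rm C}(\mu)\to\infty$. The growth is exponential in $n$ if $\liminf b>0$. If $\beta=0$, then $B^{\rm C}(\mu)\to0$.*

*(iii) Let $\alpha_*=0$ and $(1-\kappa)n\rho^2/d\to\nu\in[0,\infty]$. If $\nu>\pi/2-1$, then $B^{\rm AVB}(\mu)\to\infty$. If $\nu<\pi/2-1$, and either $\kappa=0$ or $\kappa>1/2$, then VB misses the true model with probability tending to one.*

*(iv) Let*

$$\kappa_*=\frac4{\pi^2-2\pi+4}=0.527\ldots$$

*If $\kappa>\kappa_*$, VB misses the true model with probability tending to one, for every $\alpha_*$ and every sequence $b$. If $\kappa<\kappa_*$, $\alpha_*=0$ and $b$ is a sufficiently large constant, then $B^{\rm AVB}(\mu)\to\infty$.*

*Proof.* See Sec. S2.4.

For example, take $d=0.6n$ and arbitrarily strong effects. The exact evidence for the true model is exponentially large, yet VB does not favor it under any prior on $g$. In the regimes covered by (iii), refitting the latent outcomes does not move the threshold at all.

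## 6 Extension to Model Averaging

A signal missed by the full model might be found by its submodels. We study this in the regime of fixed dimension and local alternatives, and then let the dimension grow.

Let $X$ be a centered $n\times p$ design with $p\ge3$ fixed. Assume $X^\top X/n\to\Sigma$ with $\Sigma$ positive definite, and $\max_i\|x_i\|^2/n\to0$. Fix $\alpha_*$, put $c=c(\alpha_*)$, and generate $y$ from (1) with

$$\beta=\xi/\sqrt n,\qquad \xi\sim\mathcal N\big(0,(\tau/c)\Sigma^{-1}\big).$$

The limiting noncentrality $c\,\xi^\top\Sigma\xi$ then has mean $\tau p$. Probabilities below include the draw of $\xi$.

Let $k$ index the nonempty subsets of covariates. Let $\Pi$ be a prior on $(k,g)$, which may depend on $n$ and $X$ but not on $y$. The overall Bayes factor against the null model is $B(\Pi)=\int B_k(g)\,d\Pi(k,g)$. We say that a criterion *detects the signal* if, for some choice of priors $\Pi$,

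$$\lim_{p\to\infty}\liminf_{n\to\infty}\Pr\{B(\Pi)>t\}=1\qquad\text{for every }t>0.$$

**Proposition 5 (Three thresholds for model averaging).**

*(i) If $\tau\le1/c-1$, then for every choice of $\Pi$ and every $t>0$,*

$$\limsup_{n\to\infty}\Pr\{B^{\rm AVB}(\Pi)>t\}\le1/t.$$

*AVB detects the signal for every fixed $\tau>1/c-1$.*

*(ii) If $\tau\le\log(1/c)/(12\log p)$, then for every choice of $\Pi$ and every $t>0$,*

$$\limsup_{n\to\infty}\Pr\{B^{\rm VB}(\Pi)>t\}\le1/t+1/p.$$

*If $\Sigma$ is diagonal, VB detects the signal when $\tau\ge C_3/\log p$, where $C_3$ depends only on $c$.*

*(iii) The collapsed and exact Bayes factors detect the signal when $\tau\sqrt p\to\infty$.*

*Proof.* See Sec. S2.5.

The bound $1/t$ is the one that Markov's inequality gives for a Bayes factor when the *null* model is true. Here the variational criteria obey it, up to $1/p$, under alternatives that exact Bayes detects. The rate in (iii) is optimal in the limiting Gaussian experiment. That experiment compares $\mathcal N(0,(1+\tau)I_p)$ with $\mathcal N(0,I_p)$, and their Kullback–Leibler divergence is at most $p\tau^2/4$.

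## 7 Discussion & Concluding Remarks

For probit regression, no prior on $g$ allows the mean-field criterion to recover the power of the exact Bayes factor against many weak effects. In the settings of Secs. 5 and 6, freezing the latent outcomes is compatible with the exact rates, since the collapsed bound attains them. The loss comes from treating $z$ and $\beta$ as independent.

These results do not conflict with fixed-dimensional consistency under $g=n$. They concern evidence against the null model, and they do not rule out the recovery of a few strong effects. Criteria that change the penalty, such as the approximate Laplace approximation of Rossell et al. (2021), are outside their scope.

Three questions remain open here. We have not proved that the threshold in Proposition 4(iii) is sharp for $0<\kappa\le1/2$. The constants $1/40$ and $1/12$ are not optimized. Proposition 5 takes $n\to\infty$ before $p\to\infty$, and a version with an explicit joint rate would be useful.

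---

# SUPPLEMENTARY MATERIAL

## S1 Derivation of the Variational Bayes Factors

Let $J=I-\iota\iota^\top/n$ and $O_y=\{z:s_iz_i>0\text{ for all }i\}$. Let $q$ be a density on $O_y$ with mean $m_q$ and entropy $\mathcal H(q)$. Put

$$\ell_q(\eta)=\mathbb E_q\sum_i\log\phi(z_i-\eta_i)+\mathcal H(q)=a(q)-\tfrac12\|m_q-\eta\|^2,$$

where $a(q)$ does not depend on $\eta$. The Gibbs variational principle gives $\max_q\ell_q(\eta)=\ell(\eta)$, attained by a product of truncated normals.

For fixed $q(z)$, the optimal $q(\alpha,\theta)$ is Gaussian, with independent blocks of variances $1/n$ and $\delta I_d$. The ELBO at this optimum is

$$\max_{\alpha,\theta}\Big\{\ell_q(\alpha\iota+U\theta)-\frac{\|\theta\|^2}{2g}\Big\}-\frac d2\log(1+g)+\frac12\log\frac{2\pi}n.$$

The maximum in this expression equals

$$a(q)-\tfrac12\|Jm_q\|^2+\tfrac\delta2\|Pm_q\|^2.\tag{S1}$$

Maximizing over $q$ and subtracting the value for the null model gives (2). Since (S1) is affine and nondecreasing in $\delta$, the function $V$ is convex and nondecreasing in $\delta$. As $V(0)=0$,

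$$V(g)/\delta\ \text{ is nondecreasing in }g.\tag{S2}$$

The null optimizer has mean $\tilde m$, where $\tilde m_i=\hat\alpha+s_i\lambda(s_i\hat\alpha)$. Hence

$$P\tilde m=\{\lambda(\hat\alpha)+\lambda(-\hat\alpha)\}Py,\qquad \|P\tilde m\|^2=c(\hat\alpha)\,nR^2.$$

Inserting this optimizer in (S1) gives (3) and the lower bound in (4). The proof of Proposition 4 of Zens and Steel (2025) applies to AVB as well, because it uses only the variances above and the unit scale of the truncated normals.

Suppose finally that $g$ is a variational coordinate, independent of $z$. The ELBO is then an average of the ELBOs for fixed $g$, minus ${\rm KL}(q(g)\,\|\,\mu)$. By the Gibbs principle, its exponential is at most the $\mu$-average of their maximized exponentials. The associated Bayes factor is therefore at most $B^{\rm VB}(\mu)$.

## S2 Proofs

Two lemmas are needed first. The normal distribution $\mathcal N(t,1)$ truncated to $(0,\infty)$ has mean $t+\lambda(t)$ and variance $1+\lambda'(t)$. Therefore

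$$\lambda'=-\lambda(\lambda+t)\in(-1,0),\qquad(\log\lambda)''=-(1+\lambda')<0.$$

In particular, $c$ is even and log-concave, with maximum $c(0)=2/\pi$.

**Lemma 1 (An inequality for the inverse Mills ratio).** *For all real $t$,*

$$\lambda(t)^2+\frac4\pi\,t\lambda(t)\le\frac2\pi.$$

*Proof.* We must show that $G=(2/\pi)\Phi^2-\phi^2-(4/\pi)t\phi\Phi$ is nonnegative. We have $G(-\infty)=G(0)=0$ and

$$G'(t)=t\,\phi(t)\Phi(t)\Big\{\Big(2-\frac4\pi\Big)\lambda(t)+\frac4\pi t\Big\}.$$

The expression in braces has derivative at least $8/\pi-2>0$ and is positive at zero. It therefore has a unique zero $t_0<0$. Thus $G$ increases on $(-\infty,t_0)$, decreases to zero on $(t_0,0)$, and increases on $(0,\infty)$. ∎

The next lemma follows the Gaussian comparison argument of Kakade and Ng (2005). Their curvature bound would give the constant $1$, which is not enough here. Rescaling the link gives $2/\pi$. We write $\ell_y$ to show the dependence on $y$.

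**Lemma 2 (Summing over outcomes).** *For every real $n\times m$ matrix $L$,*

$$\sum_{y\in\{0,1\}^n}\ \sup_{\xi\in\mathbb R^m}\exp\{\ell_y(L\xi)-\|\xi\|^2/2\}\le\det\Big(I+\frac2\pi L^\top L\Big)^{1/2}.$$

*Proof.* Let $\sigma_u^2=1+(4/\pi-1)u$ and $f(u,x)=\log\Phi(x/\sigma_u)$ for $u\ge0$. With $t=x/\sigma_u$, Lemma 1 gives

$$\Big(\partial_u+\tfrac12\partial_x^2\Big)f=-\frac{\lambda(t)^2+(4/\pi)t\lambda(t)}{2\sigma_u^2}\ge-\frac1\pi.$$

These derivatives grow at most polynomially in $x$. For standard normal $Z$, we may therefore differentiate $\mathbb Ef(u,x+\sqrt uZ)$ in $u$ and integrate, obtaining

$$\mathbb Ef(u,x+\sqrt uZ)\ge\log\Phi(x)-u/\pi.\tag{S3}$$

Put $S=(I+\frac2\pi L^\top L)^{-1}$ and $u_i=(LSL^\top)_{ii}$. Define a probability mass function by

$$r(y)=\mathbb E_{\xi\sim\mathcal N(0,I)}\prod_i\Phi\{s_i(L\xi)_i/\sigma_{u_i}\}.$$

Apply the Gibbs principle with the distribution $\mathcal N(\xi_0,S)$, and then (S3). For every $\xi_0$,

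$$\begin{aligned}\log r(y)&\ge\ell_y(L\xi_0)-\frac1\pi\operatorname{tr}(L^\top LS)-\frac12\{\|\xi_0\|^2+\operatorname{tr}S-m-\log\det S\}\\&=\ell_y(L\xi_0)-\frac12\|\xi_0\|^2+\frac12\log\det S.\end{aligned}$$

Maximize over $\xi_0$, exponentiate, and sum over $y$. ∎

### S2.1 Proposition 1: Global bound and maximal model size

The lower bound in (4) was shown in Sec. S1. For the upper bound, put $v=\bar y(1-\bar y)$. Given $\eta=\alpha\iota+U\theta$, let $a_1$ be the average of $\eta_i$ over $y_i=1$, and let $a_0$ be the average of $-\eta_i$ over $y_i=0$. Concavity gives

$$\ell(\eta)\le n\{\bar y\log\Phi(a_1)+(1-\bar y)\log\Phi(a_0)\}.$$

Also $nv(a_1+a_0)=y^\top U\theta$, so the Cauchy–Schwarz inequality gives $nv(a_1+a_0)^2\le R^2\|\theta\|^2$. If $R=0$, it follows that $V=0$. Otherwise $V(g)\le nF(gR^2)-\ell_0$, where

$$F(u)=\max_{a_1,a_0}\Big\{\bar y\log\Phi(a_1)+(1-\bar y)\log\Phi(a_0)-\frac{v(a_1+a_0)^2}{2u}\Big\}.$$

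The objective is strictly concave and tends to $-\infty$ at infinity. As $u\downarrow0$, its maximizer stays bounded and $a_1+a_0\to0$, so $F(0+)=\ell_0/n$.

At the maximizer, write $\lambda_j=\lambda(a_j)$ and $t=(a_1+a_0)/2$. The first-order conditions are $\lambda_1=2(1-\bar y)t/u$ and $\lambda_0=2\bar yt/u$. Together with the envelope theorem, they give

$$t>0,\qquad u=\frac{2t}{\lambda_1+\lambda_0},\qquad 2F'(u)=\frac{4vt^2}{u^2}=\lambda_1\lambda_0.$$

Log-concavity gives $2\lambda_1\lambda_0/(\lambda_1+\lambda_0)\le\sqrt{\lambda_1\lambda_0}\le\lambda(t)$. By Lemma 1,

$$2F'(u)\Big(1+\frac{4u}\pi\Big)\le\lambda(t)^2+\frac4\pi t\lambda(t)\le\frac2\pi.$$

Integrating yields $F(u)-F(0+)\le\frac14\log(1+4u/\pi)$, which proves (4).

If $2d/n\ge\max\{1,4R^2/\pi\}$, Bernoulli's inequality gives $1+4gR^2/\pi\le(1+g)^{2d/n}$. Hence $B^{\rm VB}(g)\le1$. The converse follows by differentiating (3) at $g=0$, with $\hat\alpha=0$. ∎

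### S2.2 Proposition 2: The noncentrality must be of order $d$

Let $\Pr_0$ and $\mathbb E_0$ refer to independent ${\rm Bernoulli}(\bar\omega)$ outcomes. All events and sums below are restricted to nonconstant $y$.

*Step 1: An exponential moment.* At the maximizer defining $V(g)$, the penalized log likelihood is at least $-n\log2$. Hence $\|\theta\|^2\le2gn\log2$. Since $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$, also $s_i\eta_i\ge-\sqrt{2n\log2}$ for every $i$. Use one observation from each class, together with $|(U\theta)_i|\le\|\theta\|$. This gives

$$\alpha^2\le2n\log2\,(1+\sqrt g)^2\le3n(1+g).$$

Apply Lemma 2 with $L=(\sqrt{3n(1+g)/2}\;\iota,\ \sqrt g\,U)$. The extra penalty on the intercept is at most one at this maximizer. Since $\Pr_0(y)\le e^{\ell_0}$,

$$\begin{aligned}\mathbb E_0e^{V(g)}\le\sum_ye^{V(g)+\ell_0}&\le e\,\{1+3n^2(1+g)/\pi\}^{1/2}(1+2g/\pi)^{d/2}\\&\le4n\sqrt{1+g}\,(1+2g/\pi)^{d/2}.\end{aligned}\tag{S4}$$

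*Step 2: Small $g$.* Let $g_0=2/5$. Suppose $B^{\rm VB}(g)>1$ for some $g\le g_0$. Since $\log(1+g)\ge\delta$, we have $V(g)/\delta>d/2$. By (S2), $V(g_0)>d/7$. Now

$$\frac17-\frac12\log\Big(1+\frac4{5\pi}\Big)=0.0294\ldots>\frac1{35}.$$

By (S4) and Markov's inequality, this event has probability at most $5ne^{-d/35}$.

*Step 3: Intermediate $g$.* Let $M=e^2(n+1)^4$. Define $1+g_j=(1+g_0)e^{j/d}$, stopping when this first exceeds $M$. If $B^{\rm VB}(g)>1$ for some $g\in[g_{j-1},g_j]$, monotonicity gives

$$V(g_j)>\frac d2\log(1+g_j)-\frac12.$$

The ratio $(1+2g/\pi)/(1+g)$ is decreasing, and at $g_0$ it is less than $0.9<e^{-2/35}$. By (S4), the event has probability at most $4en\sqrt M\,e^{-d/35}$. There are at most $1+d\log M$ intervals, so their total contribution is at most $Cn^5e^{-d/35}$.

*Step 4: Large $g$.* Let $E$ be the span of $\iota$ and the columns of $U$, and let $\varepsilon\sim\mathcal N(0,I_n)$. Then

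$$\sup_{\eta\in E}e^{\ell_y(\eta)}\le\Pr\{(\varepsilon+E)\cap O_y\ne\emptyset\}.$$

An arrangement of $n$ hyperplanes divides $\mathbb R^{d+1}$ into at most $\sum_{j\le d+1}\binom nj\le(n+1)^{2d}$ regions. This bounds the number of open orthants met by $\varepsilon+E$. Summing over $y$ gives $\mathbb E_0\sup_ge^{V(g)}\le(n+1)^{2d}$. If $1+g\ge M$, then $(1+g)^{d/2}\ge e^d(n+1)^{2d}$. This range therefore contributes at most $e^{-d}$.

*Step 5: Change of measure.* Steps 2–4 show that the event $\mathcal A$ in the proposition has $\Pr_0(\mathcal A)\le Cn^5e^{-d/35}$. The likelihood ratio of the true law to $\Pr_0$ has second moment

$$\prod_i\Big\{1+\frac{(\omega_i-\bar\omega)^2}{\bar\omega(1-\bar\omega)}\Big\}\le e^\Lambda.$$

By the Cauchy–Schwarz inequality, $\Pr(\mathcal A)\le\{e^\Lambda\Pr_0(\mathcal A)\}^{1/2}$. ∎

### S2.3 Proposition 3: Collapsed lower bound

After integrating out $\alpha$ and $\theta$, the marginal likelihood is

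$$C_n(1+g)^{-d/2}\int_{O_y}\exp\{-z^\top(J-\delta P)z/2\}\,dz,$$

where $C_n$ is the same for all models. The integral is finite because the closure of $O_y$ contains no nonzero multiple of $\iota$.

Since $O_y$ is a cone, $\int_{O_y}\exp(-\sigma^2z^\top Jz/2)\,dz$ is proportional to $\sigma^{-n}$. Differentiating at $\sigma=1$ gives $\mathbb E_\circ\|Jz\|^2=n$. In particular, $T\le1$.

Substituting $\sigma z$ for $z$ in the marginal likelihood gives

$$B^{\rm EX}(g)=\sigma^n(1+g)^{-d/2}\,\mathbb E_\circ\exp\Big\{\frac12z^\top Jz-\frac{\sigma^2}2z^\top(J-\delta P)z\Big\}.$$

Jensen's inequality with $\sigma^2=(1-\delta T)^{-1}$ gives $B^{\rm EX}\ge B^{\rm C}$. The second inequality in (5) follows from $-\log(1-\delta T)\ge\delta T$ and $\log(1+g)\le\delta(1+g)$.

Under the null model and given $\alpha$, the $z_i$ are independent, with means $\alpha+s_i\lambda(s_i\alpha)$ and variances $1+\lambda'(s_i\alpha)$. This proves (6).

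Put $\bar v=\bar yv_1+(1-\bar y)v_0$. The same calculation with $J$ in place of $P$ gives $n=nA+(n-1)\bar v$, so $A\le1$. Also $\lambda(\alpha)+\lambda(-\alpha)\ge\lambda(0)$, which gives the lower bound on $A$. Substituting $\bar v=n(1-A)/(n-1)$ into (6) yields

$$nT-d=A(nR^2-d)+\frac{d(1-A)}{n-1}+(v_1-v_0)(h-\bar h\iota)^\top y.$$

Since $d\le n-1$ and $v_0,v_1\in(0,1)$, this proves (7). ∎

### S2.4 Proposition 4: Gaussian designs

*Preliminary expansions.* The criteria depend on the design only through its column space. We may therefore take $\Sigma=I$ and $\beta=be_1$. Since $\Pr(y_i=1)=\Phi(\alpha_*/\sqrt{1+b^2})$, the variable $\bar y$ is bounded away from zero and one with probability tending to one. On that event, $A$ and $c(\hat\alpha)$ are bounded away from zero. The properties of $c$ give

$$c(\alpha_*)N/2\le n\rho^2\le N,\qquad\rho^2\le2/\pi.$$

Let $\hat\rho$ be the sample correlation of $y$ with the first covariate. Then $\hat\rho=\rho+O_p(n^{-1/2})$, uniformly in $b$. The other covariates are independent of this pair. By rotational invariance,

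$$R^2=\hat\rho^2+(1-\hat\rho^2)W,\qquad W\sim{\rm Beta}\Big(\frac{d-1}2,\frac{n-d-1}2\Big).$$

As $W=d/n+O_p(\sqrt d/n)$,

$$nR^2-d=(1-d/n)\,n\rho^2+O_p(\sqrt d+\sqrt N).\tag{S5}$$

Each leverage is distributed as $1-1/n$ times a ${\rm Beta}(d/2,(n-1-d)/2)$ variable. Hence $\mathbb E\|h-\bar h\iota\|^2\le2$.

Let $\omega_i=\Phi(\alpha_*+bx_{i1})$. Since $\Phi$ is bounded by one and has Lipschitz constant $(2\pi)^{-1/2}$, we have $\|\omega-\bar\omega\iota\|^2\le N$ with probability tending to one. Splitting $y$ into $\omega$ and $y-\omega$ gives $(h-\bar h\iota)^\top y=O_p(1+\sqrt N)$. By (7),

$$nT-d=A(1-d/n)\,n\rho^2+O_p(\sqrt d+\sqrt N).\tag{S6}$$

Inequalities between random quantities in the rest of this proof hold with probability tending to one.

*Part (i).* We have $\Lambda\le2N/\{\Phi(\alpha_*)\Phi(-\alpha_*)\}$. The first claim follows by applying Proposition 2 conditionally on the design, with $C_1=\Phi(\alpha_*)\Phi(-\alpha_*)/80$.

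If $N\ge C_2d$ with $C_2$ large enough, then $c(\hat\alpha)nR^2\ge c(\hat\alpha)n\hat\rho^2\ge4d$. By (3), $\log B^{\rm AVB}(g)\ge d/6$ on $[1/2,1]$. This interval has positive $\mu$-mass.

*Part (ii).* By (S6), $nT-d\ge aN$ for some constant $a>0$. Put $u=\min(aN/d,1)$. For $g\in[u/4,u/2]$ we have $\delta\ge u/5$ and $gd\le aN/2$. So (5) gives

$$\log B^{\rm C}(g)\ge\frac{uaN}{20}=\frac1{20}\min\Big(\frac{a^2N^2}d,\ aN\Big).$$

This lower bound has larger order than $\log n$, and it has order $n$ if $\liminf b>0$. The interval has $\mu$-mass at least a constant times $1/n$. This proves the claims on divergence.

If $\beta=0$, then $nT-d=O_p(\sqrt d)$. Since $\kappa<1$, there is $a>0$ such that $nT^j\le(1-a)d$ for all $j\ge2$. Therefore

$$\log B^{\rm C}(g)=\sum_{j\ge1}\frac{\delta^j(nT^j-d)}{2j}\le\frac\delta2(nT-d)-\frac{ad\,\delta^2}4.$$

On the event $nT-d\le K\sqrt d$, the right side is at most $K^2/(4a)$, and it tends to $-\infty$ for each $g>0$. Apply dominated convergence, and then let $K\to\infty$.

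*Part (iii).* Here $\hat\alpha\to0$, so (S5) gives

$$c(\hat\alpha)\,nR^2/d\to(2/\pi)(1+\nu).$$

If $\nu>\pi/2-1$, this limit exceeds one. By (3), $\log B^{\rm AVB}(g)$ is then at least a positive multiple of $d$ on a fixed interval of small $g$. Hence $B^{\rm AVB}(\mu)\to\infty$.

If $\nu<\pi/2-1$, then $(2/\pi)nR^2\le d$. For $\kappa>1/2$, Proposition 1 applies. It remains to treat $\kappa=0$.

Since $-\lambda'(0)=2/\pi$, we can choose $\epsilon>0$ such that $-\lambda'\ge0.6$ on $[-2\epsilon,2\epsilon]$. Put $m=\lceil25d/\epsilon^2\rceil=o(n)$. Let $D$ be the uncentered design with a column of ones added, and let $E$ be its column space.

We use the following bounds (Davidson and Szarek, 2001). A standard Gaussian $j\times l$ matrix has largest singular value at most $\sqrt j+\sqrt l+t$. If $j\ge l$, its smallest singular value is at least $\sqrt j-\sqrt l-t$. Each statement fails with probability at most $e^{-t^2/2}$.

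These bounds give $D^\top D/n\to I$ in operator norm. Take $t^2=4m\log(en/m)=o(n)$ and a union bound over the at most $(en/m)^m$ sets of $m$ rows. Every such submatrix of $D$ then has norm $o(\sqrt n)$, uniformly. Hence

$$\sum_{i\in S}u_i^2\le\|u\|^2/6\qquad\text{for all }u\in E\text{ and }|S|\le m.$$

If $u\in E$ and $\|u\|\le5\sqrt d$, at most $m$ coordinates of $u$ exceed $\epsilon$ in absolute value. The gradient of $\ell$ at $\hat\alpha\iota$ is $\tilde m-\hat\alpha\iota$, which is orthogonal to $\iota$. Also $|\hat\alpha|\le\epsilon$ and $\|P\tilde m\|^2\le d$. Taylor's theorem gives

$$\ell(\hat\alpha\iota+u)-\ell_0\le\sqrt d\,\|Pu\|-\|u\|^2/4.$$

The right side is negative when $\|u\|=5\sqrt d$. By concavity, the left side is negative outside this ball as well. Consequently, for all $g>0$,

$$V(g)\le\max_{r\ge0}\Big\{\sqrt d\,r-\frac{r^2}4-\frac{r^2}{2g}\Big\}=\frac{dg}{2+g}\le\frac d2\log(1+g).$$

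*Part (iv).* For $\kappa>0$, (S5) and $\rho^2\le2/\pi$ give

$$\frac{nR^2}d\le1+\frac{2(1-\kappa)}{\pi\kappa}+o_p(1).$$

The constant on the right is below $\pi/2$ exactly when $\kappa>\kappa_*$. Since $\kappa_*>1/2$, Proposition 1 proves the first claim.

If $\alpha_*=0$, then $\rho^2\to2/\pi$ as $b\to\infty$. For $\kappa<\kappa_*$ and large fixed $b$, we thus have $\nu>\pi/2-1$, and part (iii) applies. ∎

### S2.5 Proposition 5: Model averaging

*The large-sample limit.* Take $U=X(X^\top X)^{-1/2}$ and $w_n=U^\top y/\sqrt{\bar y(1-\bar y)}$. The largest leverage tends to zero. Given $\xi$, the Lindeberg theorem therefore gives $w_n\Rightarrow\mathcal N(\sqrt c\,\Sigma^{1/2}\xi,I_p)$. Unconditionally,

$$w_n\Rightarrow w\sim\mathcal N(0,(1+\tau)I_p).$$

Let $P_k$ be the projection for model $k$, and let $d_k$ be its rank. The matrix $Q_{k,n}=U^\top P_kU$ converges to a projection $Q_k$ of rank $d_k$, and $nR_k^2=\|Q_{k,n}w_n\|^2$.

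Expand $\ell$ around the null fit. The gradient in $\theta$ is $\sqrt{c(\hat\alpha)}\,w_n$, and the Hessian in $(a,\theta)$ below converges to $-cI$ by the law of large numbers. Uniformly on compact sets,

$$\ell\{(\hat\alpha+a/\sqrt n)\iota+U\theta\}-\ell_0=\sqrt c\,w_n^\top\theta-\frac c2(a^2+\|\theta\|^2)+o_p(1).$$

By concavity, the set where the left side is nonnegative is bounded in probability. It contains the penalized maximizers for all $k$ and $g$. Put $\gamma=cg/(1+cg)$. Uniformly in $(k,g)$, we obtain

$$\log B_k^{\rm VB}(g)=\frac\gamma2\|Q_kw_n\|^2-\frac{d_k}2\log(1+g)+o_p(1),$$

$$\log B_k^{\rm AVB}(g)=\frac{c\delta}2\|Q_kw_n\|^2-\frac{d_k}2\log(1+g)+o_p(1).$$

The leading terms are continuous in $w_n$, uniformly in $(k,g)$. By Skorokhod's representation, it suffices to prove (i) and (ii) with $w$ in place of $w_n$ and without remainders, even when $\Pi$ varies with $n$. Write $\|Q_kw\|^2=(1+\tau)Y_k$, where $Y_k\sim\chi^2_{d_k}$.

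*Part (i).* If $c(1+\tau)\le1$, then

$$\mathbb EB_k^{\rm AVB}(g)=\big[1+g\{1-c(1+\tau)\}\big]^{-d_k/2}\le1.$$

Integrate over $\Pi$ and apply Markov's inequality.

If $c(1+\tau)>1$, put all prior mass on the full model and on a fixed small $g$ for which $c\delta(1+\tau)>\log(1+g)$. By the law of large numbers, $p^{-1}\log B^{\rm AVB}(g)$ has a positive limit as $p\to\infty$.

*Part (ii), lower bound.* Let $\mathcal E$ be the event that $Y_k\le12d_k\log p$ for all $k$. The bound $\Pr(\chi^2_m>u)\le2^{m/2}e^{-u/4}$ gives

$$\Pr(\mathcal E^c)\le\sum_{m\ge1}(\sqrt2/p^2)^m\le1/p.$$

On $\mathcal E$,

$$B_k^{\rm VB}(g)\le e^{\gamma Y_k/2}\,p^{6\tau\gamma d_k}(1+g)^{-d_k/2}.$$

We have $\mathbb Ee^{\gamma Y_k/2}=(1+cg)^{d_k/2}$. The weighted arithmetic–geometric mean inequality gives

$$\frac{1+g}{1+cg}=1-\gamma+\frac\gamma c\ge c^{-\gamma}.$$

Therefore

$$\mathbb E\{B_k^{\rm VB}(g)\mathbb 1_{\mathcal E}\}\le(c\,p^{12\tau})^{\gamma d_k/2}\le1.$$

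Integration over $\Pi$ and Markov's inequality complete the bound.

*Part (ii), attainment.* For diagonal $\Sigma$, the $Q_k$ are coordinate projections. Write $w_j=\sqrt{1+\tau}\,Z_j$ with independent standard normal $Z_j$. Then

$$B_k^{\rm VB}(g)=\prod_{j\in k}L_j,\qquad L_j=(1+g)^{-1/2}e^{\gamma(1+\tau)Z_j^2/2}.$$

This increases with $\tau$, so we may take $\tau=C_3/\log p$. Choose $g=(\log p)/c$. Include each covariate independently with probability $\epsilon=p^{-1/2}$, conditionally on a nonempty model. Put $L_j'=L_j\mathbb 1\{Z_j^2\le(\log p)/4\}$. Then

$$B^{\rm VB}(\Pi)\ge\prod_{j=1}^p\{1+\epsilon(L_j'-1)\}-1.$$

For large $p$, we have $L_j'\le p^{1/4}$. Also $\gamma(1+\tau)-1=(C_3-1)/(1+\log p)$. Substituting $Z_j=u\sqrt{\log p}$ gives

$$\mathbb EL_j'\ \longrightarrow\ \sqrt{\frac c{2\pi}}\int_{-1/2}^{1/2}e^{(C_3-1)u^2/2}\,du.$$

Choose $C_3$ so that this limit exceeds two. Then $\epsilon\sum_j(L_j'-1)$ has mean at least $\sqrt p$ for large $p$, and variance $O(p^{1/4})$. Moreover, $\epsilon^2\sum_j(L_j'-1)^2=O_p(p^{1/4})$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the logarithm of the product tends to infinity in probability.

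*Part (iii).* Put all prior mass on the full model and on $g=p^{-1/2}$. For fixed $p$, we have $\|h\|^2\le p\max_ih_i\to0$ and $\|\omega-\bar\omega\iota\|=O_p(1)$. Thus $(h-\bar h\iota)^\top y=o_p(1)$.

Next, $nR^2\Rightarrow\|w\|^2$. If $\tau\sqrt p\to\infty$, then $\|w\|^2-p\ge\tau p/2$ with probability tending to one as $p\to\infty$. By (7) and the lower bound on $A$, there is $a>0$ such that $nT-p\ge a\tau p$ with probability tending to one in the iterated limit. Since $\delta\sqrt p\ge1/2$, inequality (5) gives, for large $p$,

$$\log B^{\rm EX}(g)\ge\log B^{\rm C}(g)\ge\tfrac14\,(a\tau\sqrt p-1)\to\infty.\qquad∎$$
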